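# Optimal Regret for One-Sided Lipschitz Payoffs with Fluctuating Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dütting, Guruganesh, Schneider and Wang (2023) showed that, with noise-free feedback, one can learn a price for $n$ buyers or a linear contract for an agent with $n$ actions at regret $O(\log\log T)$, independently of $n$. We show that this independence fails once the learner's own cost varies, even though the cost is announced in each round and the demand curve stays fixed. We determine the minimax regret of this problem up to constant factors. For i.i.d. costs from a worst-case distribution it is $\Theta(\log\log T+\min\{\log n,\ \log T/\log\log T\})$. For arbitrary cost sequences it is $\Theta(\log\log T+\min\{\log n,\ \log T\})$. With at least $T$ buyers, a known sequence of costs that never exceed $T^{-0.99}$ already forces $\Omega(\log T)$ regret.

## 1. Introduction

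Pricing with exact feedback admits very small regret. Kleinberg & Leighton (2003) proved that the optimal regret against one buyer with a fixed value is $\Theta(\log\log T)$. Dütting et al. (2023) extended the upper bound to all one-sided Lipschitz functions. As a consequence, an arbitrarily complicated demand curve is no harder than a single buyer, up to a constant factor.

Their pricing application concerns digital goods, which cost nothing to produce. Suppose instead that a unit costs $c_t$ on day $t$, and that the seller knows $c_t$ before setting the price. The buyers are unchanged, so the seller has the same curve to learn and observes it just as accurately. It is natural to expect the same regret. We show that the regret can be exponentially larger.

Formally, there is an unknown nondecreasing, right-continuous *response curve* $g:[0,1]\to[0,1]$. In round $t$ the learner is told a *value* $v_t\in[0,1]$, chooses an *offer* $x_t\in[0,1]$, observes $g(x_t)$ exactly, and earns $f_{v_t}(x_t)$, where

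$$f_v(x)\triangleq(v-x)\,g(x).$$

In pricing, $1-x$ is the price and $1-v$ is the cost. Each $f_v$ is one-sided Lipschitz on $[0,v]$. The regret is $\sum_{t=1}^T(\max f_{v_t}-f_{v_t}(x_t))$.

Call $g$ an *$n$-step* curve if it is piecewise constant with at most $n$ jumps. We write $n=\infty$ to allow all response curves.

**Theorem 1.1** (Combination of Theorems 3.1, 3.4, 4.1 and 5.1)**.** *For all sufficiently large $T$ and all $1\le n\le\infty$, the minimax expected regret over $n$-step curves is*

$$\Theta\Big(\log\log T+\min\Big\{\log n,\ \frac{\log T}{\log\log T}\Big\}\Big)$$

*when the values are i.i.d. from a worst-case distribution, and*

$$\Theta\big(\log\log T+\min\{\log n,\ \log T\}\big)$$

*when the values are a worst-case sequence. The constants are universal. The lower bounds hold even if all values are revealed in advance. The upper bounds use no knowledge of future values or of their distribution.*

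For unrestricted curves, constant, i.i.d. and arbitrary costs thus give three different rates: $\log\log T$, $\log T/\log\log T$ and $\log T$.

The lower bounds use a curve on which many prices yield almost the same revenue. At zero cost, searching these prices for a hidden improvement is almost free. At cost $c$, a constant fraction of them become suboptimal by $\Theta(c)$. The seller must still try $\Omega(1/c)$ of them, and so pays a constant. If costs of the next smaller order arrive too late to help, this payment recurs at every scale.

Most of the work goes into showing that the i.i.d. lower bound is tight. Our algorithm explores at several speeds, moving more slowly when a query is expensive at the current value. We show that a region is then explored expensively mainly when its refinement has stalled for a long time. Only $O(\log T/\log\log T)$ such stalls fit into the horizon. A separate convexity argument controls the loss caused by waiting.

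**Organization.** The rest of this section covers applications and earlier work. Section 2 fixes notation, and Section 3 proves the lower bounds. Section 4 gives a simple algorithm that is optimal for arbitrary values. Section 5 gives the algorithm for i.i.d. values and outlines its analysis. Complete proofs of both upper bounds are in the appendices.

### 1.1. Applications

**Example 1: Selling goods with a production cost.** There are $n$ buyers with fixed valuations $p_1,\dots,p_n\in[0,1]$. At price $1-x$, the fraction who buy is $g(x)=\#\{i:p_i\ge1-x\}/n$. We call this an *$n$-buyer curve*. With unit cost $1-v$, the profit per buyer is $f_v(x)$. Digital goods are the case $v=1$. All our hard instances are $n$-buyer curves.

**Example 2: Linear contracts for output of varying worth.** A principal pays an agent $x$ per unit of output and sells the output at the day's market price $v$. If $g(x)$ is the expected output of the agent's best response, the principal's expected utility is $f_v(x)$. Appendix A shows that every $n$-buyer curve arises from an agent with $n+1$ actions and two outcomes.

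Our model permits loss-making offers $x_t>v_t$, and our algorithms may use them. The lower bounds also hold if such offers are forbidden.

### 1.2. Related Work

The closest work is Dütting et al. (2023), which settles the case of a constant value. We borrow three ideas from it: hiding a spike in a flat function, choosing how to divide an interval from the ratio of its height to its width, and charging some regret only after a better point is found. Scanning an interval from its safe end goes back to Kleinberg & Leighton (2003). To our knowledge, their $\Omega(\log\log T)$ bound was the only lower bound known for our model. The selection rule in Section 4 is the optimistic rule of Piyavskii (1972) and Shubert (1972).

In other noise-free contextual problems, the context changes the hidden response. Doubly logarithmic regret survives for one buyer with a linear valuation (Paes Leme & Schneider, 2018; Liu et al., 2021). It fails for an agent with three actions whose hidden costs depend on the context (Feng et al., 2025). Paes Leme et al. (2021) study a buyer whose hidden valuation drifts. In our model, the response to an offer is the same in every round.

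Our feedback is a noise-free case of *cross-learning* (Balseiro et al., 2019), in which an action reveals its payoff under every context. That work treats stochastic and adversarial rewards and obtains regret polynomial in $T$. The effect of the number of jumps under noisy feedback is studied by Cesa-Bianchi et al. (2019) and Bacchiocchi et al. (2025). Lower bounds that come from statistical estimation do not transfer to exact feedback.

Lemma C.1 is the standard orthogonality estimate for dyadic martingales. Using it to show that a function is nearly affine at most scales is familiar from quantitative differentiation (e.g., Jones, 1990).

## 2. Preliminaries

Logarithms are base two, and $D\triangleq\lceil\log T\rceil$. The function $f_v$ is upper semicontinuous and nonnegative on $[0,v]$, and nonpositive beyond $v$. It therefore has a maximizer $x_v\le v$. We write $\Delta_v(x)\triangleq f_v(x_v)-f_v(x)$. The following properties are immediate from the definition of $f_v$.

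- **(P1)** $f_v=(1-v)f_0+vf_1$, and a query at $x$ reveals $f_0(x)$, $f_1(x)$ and $g(x)$.
- **(P2)** $|f_v(x)-f_v(y)|\le|x-y|+|g(x)-g(y)|$.
- **(P3)** $\Delta_v(y)\le y-x_v$ for all $y\ge x_v$.

**Definition 2.1** (Cells)**.** A *cell* is an interval $I=[\ell_I,r_I]\subseteq[0,1]$. Its *width*, *height* and *size* are

$$w_I\triangleq r_I-\ell_I,\qquad h_I\triangleq g(r_I)-g(\ell_I),\qquad s_I\triangleq w_I+h_I.$$

Cells with disjoint interiors have total size at most 2. By (P2), each $f_v$ varies by at most $s_I$ on $I$.

Both of our algorithms begin by querying 0 and 1, at regret $O(1)$. In their analyses we number the subsequent rounds $1,\dots,T$, which can only overcount the regret. The points queried before round $t$ cut $[0,1]$ into a set of cells $\mathcal P_t$. Let $b_t(v)$ be the maximum of $f_v$ over these points. To *exploit* is to offer a point attaining $b_t(v_t)$.

## 3. Lower Bounds

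The $\log\log T$ term is inherited from the single-buyer problem.

**Theorem 3.1** (Kleinberg & Leighton, 2003)**.** *With zero cost and a single buyer whose fixed valuation is drawn uniformly from $[0,1]$, every randomized pricing algorithm has expected regret $\Omega(\log\log T)$.*

For the other terms we work with the costs $c_t=1-v_t$. They may be random, but they are independent of the curve and of the learner's coins. The next definition identifies the scales at which the learner cannot wait for a smaller cost.

**Definition 3.2.** An integer $j\ge5$ is a *$\Lambda$-urgent level* if there is a deadline $t_j\le T$ such that:

1. with probability at least $7/8$, at least $\Lambda2^j$ rounds $t\le t_j$ have $c_t\le2^{-j}$;
2. the expected number of rounds $t\le t_j$ with $c_t\le2^{-j-1}$ is at most $2^{j-7}$.

**Lemma 3.3.** *Let $\Lambda\ge1$ be an integer. Suppose there are $\Lambda$ distinct $\Lambda$-urgent levels $j$, each with $2^{j+5}\le n<\infty$. Then every algorithm has expected regret at least $\Lambda/2^{11}$ on some $n$-buyer curve, even if it sees all costs in advance.*

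*Proof.* The base instance is a rounded equal-revenue curve:

$$g(x)=\frac1n\Big\lfloor\frac{n}{4(1-x)}\Big\rfloor\ \text{ for }x\le\tfrac34,\qquad g(x)=1\ \text{ for }x\ge\tfrac34.$$

It satisfies $(1-x)g(x)\le\frac14$ everywhere, and $(1-x)g(x)\ge\frac14-\frac1n$ on $[0,\frac34]$. Also, $g(x)\ge\frac12-\frac1n\ge\frac14$ for $x\ge\frac12$. Let $Z=[\frac12,\frac34)$.

**Offers in $Z$ are costly.** For $x\in Z$ and $c\ge16/n$,

$$f_{1-c}(0)-f_{1-c}(x)\ge\Big(\frac14-\frac c4-\frac1n\Big)-\Big(\frac14-\frac c2+\frac1n\Big)\ge\frac c8.\tag{1}$$

**The learner must search $Z$.** Fix one of the urgent levels $j$. Divide $Z$ into $2^{j-5}$ windows $[y,y+d)$ of length $d=8\cdot2^{-j}$. For each window, form an alternative curve by raising $g$ to $g(y+d)$ on that window. This is again an $n$-buyer curve.

On the alternative curve, when $c\le2^{-j}$, the offer $y$ earns

$$(1-y-d)\,g(y+d)+(d-c)\,g(y+d)\ge\frac14-\frac1n+\frac74\,2^{-j}\ge\frac14+2^{-j}.$$

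Every offer outside the window earns at most $\frac14$.

We may assume that the algorithm has expected regret at most $\Lambda/8$ on every alternative curve, since otherwise we are done. Run it on the base curve and on an alternative with the same costs and coins. The runs agree until the window is queried.

If the window is not queried by $t_j$ and the event in condition 1 occurs, the regret on the alternative is at least $\Lambda$. This has probability at most $1/8$. Hence, on the base curve, each window is queried by $t_j$ with probability at least $3/4$.

Let $Y_j$ count the rounds of the base run with $x_t\in Z$ and $c_t>2^{-j-1}$. Summing over the windows and using condition 2 gives

$$\mathbb E[Y_j]\ge\tfrac34\,2^{j-5}-2^{j-7}=2^{j-6}.$$

**Summing over levels.** A round counted by any $Y_j$ has $c_t\ge16/n$, so (1) applies to it. By a geometric series, the sum of $2^{-j-5}$ over the levels that count this round is at most $c_t/8$. The expected regret on the base curve is therefore at least

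$$\sum_j2^{-j-5}\,\mathbb E[Y_j]\ge\Lambda/2^{11}.\qquad\square$$

**Theorem 3.4.** *The following lower bounds hold for every algorithm's worst-case expected regret over $n$-buyer curves, when $n$ and $T$ are sufficiently large.*

*(a) If the costs are i.i.d. with $\Pr[c\le2^{-u}]=(1+u)^{-2u}$ for all $u\ge0$, the regret is $\Omega(\min\{\log n,\ \log T/\log\log T\})$.*

*(b) If $c_t=t^{-\alpha}$ for a fixed $\alpha\in(0,1)$, the regret is $\Omega_\alpha(\min\{\log n,\log T\})$.*

*(c) For every fixed $\beta\in(0,1)$ and $n\ge T$, some deterministic sequence with all $c_t\le T^{-\beta}$ forces regret $\Omega_\beta(\log T)$.*

*Proof.* (a) Let $\Lambda\ge384$ and $\Lambda<j\le2\Lambda$. Put $p_j=(1+j)^{-2j}$ and $t_j=\lceil\Lambda2^{j+1}/p_j\rceil$.

The count in condition 1 is binomial, with mean between $2\Lambda2^j$ and $3\Lambda2^j$. Chebyshev's inequality gives condition 1. Since $p_{j+1}/p_j\le(j+2)^{-2}\le\Lambda^{-2}$, the expectation in condition 2 is at most $3\cdot2^j/\Lambda\le2^{j-7}$.

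All deadlines are $2^{O(\Lambda\log\Lambda)}$. So Lemma 3.3 applies when $\Lambda$ is a sufficiently small constant times $\min\{\log n,\log T/\log\log T\}$.

(b) Let $t_j$ be the largest integer strictly below $2^{(j+1)/\alpha}$. No round up to $t_j$ has cost at most $2^{-j-1}$, and at least $2^{j/\alpha}-1$ of these rounds have cost at most $2^{-j}$. For large $\Lambda$ and $\Lambda<j\le2\Lambda$, this count exceeds $\Lambda2^j$. Apply Lemma 3.3 with the largest $\Lambda$ such that $2^{(2\Lambda+1)/\alpha}\le T$ and $2^{2\Lambda+5}\le n$.

(c) Take $\alpha=(1+\beta)/2$ and $c_t=\min\{t^{-\alpha},T^{-\beta}\}$, with the deadlines from (b). For large $T$, each integer $j\in[\beta\log T,\ \alpha\log T-1]$ is $\Lambda$-urgent for every $\Lambda\le\log T$, and satisfies $2^{j+5}\le n$. Let $\Lambda$ be the number of these integers. $\square$

The distribution in (a) has a bounded density and depends on neither $n$ nor $T$.

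## 4. Algorithmic Warmup

For arbitrary values, it suffices to combine optimism with a division rule similar to that of Dütting et al. (2023).

Each current cell $I$ is attached to a *block* $B(I)\supseteq I$, which is being scanned from right to left. A block $B$ is to be divided into $k_B\triangleq2+\lfloor h_B/w_B\rfloor$ equal parts. Initially, $[0,1]$ is its own block.

> **Algorithm 1** Optimistic Scan (round $t$)
>
> 1. Among the cells $I\in\mathcal P_t$ with $h_I>0$ and $w_I>1/T$, choose one maximizing $f_{v_t}(r_I)+w_I$.
> 2. If there is no such cell, or this maximum is at most $b_t(v_t)$, exploit.
> 3. Otherwise, let $B=B(I)$ and query $x=r_I-w_B/k_B$. The cell $[x,r_I]$ becomes its own block. The cell $[\ell_I,x]$ becomes its own block if its width is $w_B/k_B$, and otherwise stays attached to $B$.

**Theorem 4.1.** *For every sequence of values, Algorithm 1 has regret $O(\log T)$ on every response curve and $O(\log n+\log\log T)$ on every $n$-step curve.*

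The proof, in Appendix B, shows that scanning a block costs at most twice its size. This gives a constant per generation of blocks. To improve the bound for i.i.d. values, we must make most generations cost $o(1)$.

## 5. A Multi-Speed Algorithm

**Theorem 5.1.** *If the values are i.i.d. from any distribution on $[0,1]$, Algorithm 2 has expected regret $O(\log T/\log\log T)$ on every response curve. It does not need to know the distribution.*

We make no attempt to optimize constants, and the one in this theorem is very large. Set

$$m=\max\{8,\lfloor(\log D)/50\rfloor\},\quad M=2^m,\quad H=M^2,\quad P=M^9,\quad N=16P.$$

Our target is $O(D/m)$. Both $M^{45}$ and $H\sqrt D$ are $O(D/m)$.

**The tree.** The algorithm explores a binary tree of cells with root $[0,1]$. A cell is *gentle* if it and all its ancestors satisfy $s\le Hw$. Otherwise it is *steep*. To *split* a gentle cell is to query its midpoint. To split a steep cell $I$ is to query $r_I-w_I/M$. The two resulting cells are the children. This tree depends only on $g$ and $T$, and the algorithm can tell which of its current cells are gentle.

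**Grades.** Define the shortfall of a point and of a cell by

$$\Gamma_{t,v}(x)\triangleq b_t(v)-f_v(x),\qquad G_{t,v}(I)\triangleq\tfrac12\big(\Gamma_{t,v}(\ell_I)+\Gamma_{t,v}(r_I)\big).$$

Let $A=\lceil\log m\rceil$. For $a\in\{0,\dots,A\}$, a cell $I\in\mathcal P_t$ is *$a$-eligible for $v$* if it is gentle, $w_I>1/T$, and

$$G_{t,v}(I)\le2^{-a}s_I.$$

Let $W_a(t,v)$ be the largest size of such a cell, or 0 if there is none.

**Speeds.** For $a<A$, let $k_a=\lceil m2^{-a/2}\rceil$. Put $\lambda_A=1/4$ and $\lambda_a=4^{-k_a}\lambda_{a+1}$. Since $\sum_{a<A}k_a\le4m$, we have

$$\lambda_0\ge M^{-8}/4.\tag{2}$$

Also $\sum_a\lambda_a\le1/3$, so the probabilities below sum to less than one.

> **Algorithm 2** Multi-Speed Search (round $t$, value $v=v_t$)
>
> Choose one of the following moves using fresh randomness. Exploit with the remaining probability, or if the chosen move has no cell to split.
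>
> 1. **Grade-$a$ move** (probability $\lambda_a$, for each $0\le a\le A$). Split an $a$-eligible cell of largest size.
> 2. **Steep move** (probability $1/4$). Among the steep cells $I\in\mathcal P_t$ with $w_I>1/T$ and $\Gamma_{t,v}(r_I)\le w_I$, split a widest one.
> 3. **Probe** (probability $\lambda_0$). Let $\mathcal C$ be the set of 0-eligible cells of size at least $W_0(t,v)/P$. Give $I\in\mathcal C$ the key $\psi(r_I)$, where $\psi\triangleq f_1-f_0$. Cover the interval spanned by the keys with $N$ consecutive closed bins of equal length. Each nonempty bin nominates one cell of smallest key and one of largest key. Split a uniformly random nominee.

The regret of round $t$ equals $\Gamma_{t,v_t}(x_t)+\gamma_t$, where

$$\gamma_t\triangleq\max f_{v_t}-b_t(v_t).$$

The first term is the price of exploring. The second is the price of not yet knowing the best offer.

Let $S_a$ be the expected total size of the cells split by grade-$a$ moves. Gentle cells wider than $1/T$ occupy at most $D$ generations, so

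$$S_a=\lambda_a\sum_{t=1}^T\mathbb E[W_a(t,v_t)]\le2D.\tag{3}$$

The analysis consists of three technical theorems, all for i.i.d. values. The first improves (3) and is used to prove the second. Adding the second and third proves Theorem 5.1.

**Theorem 5.2.** *For every $a<A$, $S_a=O(D/k_a+M^{45})$.*

**Theorem 5.3.** $\mathbb E\sum_t\Gamma_{t,v_t}(x_t)\le O(D/m)$.

**Theorem 5.4.** $\mathbb E\sum_t\gamma_t=O(D/m)$.

Full proofs are in Appendix C. We first describe the ideas.

*Proof Sketch of Theorem 5.2.* Suppose a grade-$a$ move splits $I$ at time $t$. Let $J$ be the cell containing $I$ at time about $t/2^{k_a}$. Apart from exceptions of small total size, the payoffs are nearly affine on $J$.

If $I$ lies in the interior of $J$, then $J$ was already $(a+1)$-eligible for $v_t$. Grade $a+1$ runs $4^{k_a}$ times faster and sees values with the same distribution, so this case contributes little. If $I$ shares an endpoint with $J$, refinement has stalled there. Such cells contribute a constant each time $t$ grows by a factor of $2^{k_a}$.

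*Proof Sketch of Theorem 5.3.* A grade-$a$ move costs at most $2^{-a}$ times the size of its cell, plus an interpolation error. Probes are bounded in the same way as grade-0 moves. A steep move risks essentially only the height of its right child, which is $M$ times narrower than the parent.

*Proof Sketch of Theorem 5.4.* Suppose an undiscovered offer is substantially better than all known ones. Convexity shows that some nominee then has a right endpoint that is suboptimal, by an amount comparable to the cell's size, for all values near $v_t$. A packing argument bounds the total size of such cells, over all scales, by a polynomial in $M$.

**Remark 5.5.** The proof of Theorem 5.1 uses only (P1)–(P3) and the monotonicity of $g:[0,1]\to[0,1]$. It therefore also covers payoffs $(1-v_t)F_0+v_tF_1$, where $F_0,F_1:[0,1]\to[0,1]$ are any 1-left-Lipschitz functions, meaning that $F_i(x)+x$ is nondecreasing. This requires that a query reveals both functions and that the maxima are attained. Take $f_i=F_i/4$ and $g(x)=(F_0(x)+F_1(x)+2x)/4$.

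## A. Buyer Curves Arise from Linear Contracts

**Lemma A.1.** *Every $n$-buyer curve is the response curve of an agent with $n+1$ actions and two outcomes who breaks ties toward higher output.*

*Proof.* Write $g(x)=\#\{i:a_i\le x\}/n$, where $0\le a_1\le\dots\le a_n\le1$. Let action $i\in\{0,\dots,n\}$ produce one unit with probability $i/n$, and nothing otherwise. Let it cost the agent $\sum_{k\le i}a_k/n$.

At payment $x$ per unit, the agent's utility from action $i$ is $\sum_{k\le i}(x-a_k)/n$. The largest maximizing index is $\#\{k:a_k\le x\}$, so the expected output is $g(x)$. $\square$

## B. Missing Proofs from Section 4

**Theorem 4.1.** *For every sequence of values, Algorithm 1 has regret $O(\log T)$ on every response curve and $O(\log n+\log\log T)$ on every $n$-step curve.*

*Proof.* Fix a round with value $v$, and let $I^*\in\mathcal P_t$ contain $x_v$. By (P3), $\max f_v\le f_v(r_{I^*})+w_{I^*}$. If $h_{I^*}=0$, then $f_v$ is nonincreasing on $I^*$, so $\max f_v=b_t(v)$. Thus either $\max f_v\le b_t(v)+1/T$, or $I^*$ competes in line 1.

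It follows that exploiting costs at most $1/T$. By (P2), querying $x$ in the chosen cell $I$ costs at most $1/T+w_I+s_{[x,r_I]}$.

Call a block *used* if line 3 ever selects it. A used block $B$ receives at most $k_B-1$ queries, and the corresponding cells $[x,r_I]$ have disjoint interiors. Apart from the $1/T$ terms, these queries cost at most $(k_B-1)w_B+s_B\le2s_B$. The total regret is therefore at most

$$O(1)+2\sum_{B\text{ used}}(w_B+h_B).$$

The blocks form a tree. Blocks of generation $i$ have disjoint interiors and width at most $2^{-i}$. Used blocks are wider than $1/T$, so the sum is at most $2D$. This proves the first claim.

Now let $g$ be an $n$-step curve. Each used block has a jump in $(\ell_B,r_B]$, so each generation has at most $n$ used blocks. Their widths sum to at most $\sum_{i\ge0}\min\{1,n2^{-i}\}\le\log n+3$.

For the heights, consider a jump of size $\mu$ and the chain of blocks whose intervals $(\ell_B,r_B]$ contain it. After $\lceil\log(2/\mu)\rceil$ generations, $w_B/\mu\le1/2$. Since $k_B\ge\mu/w_B$, each generation replaces $w_B/\mu$ by at most its square. Hence at most $\log(1/\mu)+\log\log T+3$ blocks in the chain are used.

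The jump sizes $\mu_i$ sum to at most one, so the entropy bound gives

$$\sum_{B\text{ used}}h_B\le\sum_i\mu_i\big(\log(1/\mu_i)+\log\log T+3\big)\le\log(n+1)+\log\log T+3.\qquad\square$$

## C. Missing Proofs from Section 5

Throughout this appendix, all cells belong to the tree of Section 5. We begin with three deterministic facts about that tree.

For a gentle cell $I$ with midpoint $z_I$, define

$$d_I\triangleq\max_{\varphi\in\{f_0,f_1,g\}}\Big|\varphi(z_I)-\tfrac12\big(\varphi(\ell_I)+\varphi(r_I)\big)\Big|.$$

By (P1), $d_I$ also bounds this deviation for every $f_v$.

**Lemma C.1.** *Summing over all gentle cells, $\sum d_I^2/w_I\le3H^2$. Summing over gentle cells wider than $1/T$, $\sum d_I\le H\sqrt{3D}$.*

*Proof.* Fix $\varphi\in\{f_0,f_1,g\}$. Let $\sigma_I$ be the slope of its chord on $I$, and let $e_I$ be its signed midpoint deviation. The children of a gentle cell have slopes $\sigma_I\pm2e_I/w_I$. Replacing the cell by its children therefore increases $\sum w\sigma^2$ by $4e_I^2/w_I$.

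By (P2), every child of a gentle cell has $|\sigma|\le2H$. Telescoping down to any finite depth gives $\sum4e_I^2/w_I\le4H^2$. Adding the bounds for the three functions proves the first claim.

The cells in the second claim have total width at most $D$, so that claim follows from Cauchy–Schwarz. $\square$

Set $q=12m$, $Q=2^q=M^{12}$ and $\eta=1/(QM)$. Call a gentle cell $J$ *flat* if $J$ and all its descendants in the next $q$ generations are gentle and satisfy $d\le\eta w$.

**Lemma C.2.** *The gentle cells that are not flat have total size at most $8M^{44}$. Suppose $J$ is flat and $I\subseteq J$ has $\mu\triangleq w_I/w_J\ge1/Q$. Then, at both endpoints of $I$, every $f_v$ is within $2\eta w_J$ of its chord on $J$. Moreover,*

$$|s_I-\mu s_J|\le4\eta w_J\le\frac4M\,\mu s_J.\tag{4}$$

*Proof.* A gentle cell that is not flat has a *witness* at most $q$ generations below it. A witness is either a gentle cell with $d>\eta w$ or a steep child of a gentle cell.

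Witnesses of the first kind have total width at most $3H^2/\eta^2$, by Lemma C.1. Those of the second kind have disjoint interiors, and so have total width at most 1. A witness of width $w$ and its nearest $q$ ancestors have total width at most $2Qw$. Since gentle cells satisfy $s\le Hw$, the total size in question is at most $8QH^3/\eta^2=8M^{44}$.

Now let $J$ be flat, and let $\varphi$ be $g$ or any $f_v$. Consider the piecewise linear interpolants of $\varphi$ on successive generations below $J$. The interpolants for generations $i$ and $i+1$ differ by at most $\eta w_J2^{-i}$ when $i\le q$. Summing gives the bound $2\eta w_J$. Applying it to $g$ at both endpoints of $I$ gives (4). $\square$

**Lemma C.3.** *The steep cells wider than $1/T$ have total width at most $2D/M$. Their right children have total height at most $D/m+1$.*

*Proof.* The maximal steep cells have disjoint interiors and satisfy $s>Hw$. Their total width is therefore at most $2/H$. Each generation below them multiplies widths by at most $1-1/M$, so at most $MD$ generations contain cells wider than $1/T$. The total width is at most $2MD/H=2D/M$.

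Next consider the right children of these cells. If one strictly contains another, it is at least $M$ times wider. A nested chain of them thus has at most $D/m+1$ members. Group them by the number of others that strictly contain them. Each group has disjoint interiors, and hence total height at most 1. $\square$

**Theorem 5.2.** *For every $a<A$, $S_a=O(D/k_a+M^{45})$.*

*Proof.* Let $K=2^{k_a}\le M$, and write $t'=\lceil t/K\rceil$. The function $W_{a'}(t',\cdot)$ is determined before round $t'$. Each of $v_t$ and $v_{t'}$ is independent of it, and they have the same distribution. Each $t'$ arises from at most $K$ rounds $t$. By (3), for every grade $a'$,

$$\sum_{t=1}^T\mathbb E[W_{a'}(t',v_t)]\le\frac{2KD}{\lambda_{a'}}.\tag{5}$$

This is the only use of the i.i.d. assumption.

Suppose a grade-$a$ move splits $I$ in round $t$. Write $v=v_t$, and let $J\in\mathcal P_{t'}$ be the cell containing $I$. Then $J$ is gentle and wider than $1/T$. Put $\mu=w_I/w_J$. We bound the contribution to $S_a$ in four cases.

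**Case 1: $\mu<1/Q$.** By (P2) and $b_{t'}(v)\le b_t(v)$,

$$G_{t',v}(J)\le G_{t,v}(I)+\tfrac12(s_J-s_I)\le s_J.$$

So $J$ was 0-eligible for $v$ at time $t'$, and

$$s_I\le Hw_I\le(H/Q)\,W_0(t',v).$$

The move in round $t$ is chosen independently of $v_t$ and the past. By (5) and (2), this case contributes at most

$$\lambda_a\cdot\frac HQ\cdot\frac{2KD}{\lambda_0}\le\frac{2D}{M}.$$

**Case 2: $\mu\ge1/Q$ and $J$ is not flat.** The cells at most $q$ generations below $J$ have total size $(q+1)s_J$, and each is split at most once. By Lemma C.2, this case contributes $O(mM^{44})$.

**Case 3: $\mu\ge1/Q$, $J$ is flat, and $I$ shares no endpoint with $J$.** Let $L$ be $b_{t'}(v)$ minus the chord of $f_v$ on $J$. This function is affine. Its two endpoint values are nonnegative and have average $G_{t',v}(J)$.

Since $I$ is a dyadic cell in the interior of $J$, its midpoint is at distance at least $\frac32\mu w_J$ from both ends of $J$. Hence $L(z_I)\ge3\mu\,G_{t',v}(J)$. On the other hand, Lemma C.2 and the $a$-eligibility of $I$ give

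$$L(z_I)\le G_{t,v}(I)+2\eta w_J\le2^{-a}\mu s_J+6\eta w_J.$$

We have $\eta/\mu\le1/M$ and $M\ge12m\ge12\cdot2^a$. Therefore

$$G_{t',v}(J)\le\Big(\frac{2^{-a}}3+\frac2M\Big)s_J\le2^{-a-1}s_J.$$

So $J$ was $(a+1)$-eligible for $v$ at time $t'$, and $s_I\le W_{a+1}(t',v)$. By (5), this case contributes at most

$$\lambda_a\cdot\frac{2KD}{\lambda_{a+1}}=\frac{2D}K.$$

**Case 4: $\mu\ge1/Q$, $J$ is flat, and $I$ shares an endpoint with $J$.** Consider an epoch of rounds $K^e\le t<K^{e+1}$, where $e\ge0$ is an integer. For these rounds, $t'\le K^e\le t$. The cell $J'\in\mathcal P_{K^e}$ containing $I$ thus satisfies $I\subseteq J'\subseteq J$, and it shares an endpoint with $I$.

Applying (4) to both $I$ and $J'$ gives $s_I\le2s_{J'}w_I/w_{J'}$. The dyadic subcells of $J'$ that share an endpoint with it, including $J'$ itself, have total width $3w_{J'}$. The epoch therefore contributes at most

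$$6\sum_{J'\in\mathcal P_{K^e}}s_{J'}\le12.$$

There are at most $D/k_a+1$ epochs.

Since $M\ge K\ge k_a$, the four cases sum to $O(D/k_a+M^{45})$. $\square$

**Theorem 5.3.** $\mathbb E\sum_t\Gamma_{t,v_t}(x_t)\le O(D/m)$.

*Proof.* Exploiting contributes zero. A steep move on $I$, with right child $R$, contributes at most $w_I+s_R\le2w_I+h_R$ by (P2). By Lemma C.3, these contributions sum to $O(D/m)$.

Splitting a gentle cell $I$ contributes at most $G_{t,v_t}(I)+d_I$. The terms $d_I$ sum to at most $H\sqrt{3D}=O(D/m)$, by Lemma C.1.

For grade-$a$ moves, the terms $G_{t,v_t}(I)$ have expected sum at most $2^{-a}S_a$. For a probe, $G_{t,v_t}(I)\le W_0(t,v_t)$. Probes have probability $\lambda_0$, so by (3) their terms have expected sum at most $S_0$.

Finally, apply Theorem 5.2 for $a<A$, and (3) for $a=A$:

$$S_0+\sum_{a=0}^A2^{-a}S_a\le O\Big(\frac Dm\sum_{a<A}2^{-a/2}+M^{45}\Big)+\frac{2D}m=O(D/m).\qquad\square$$

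The last theorem needs a packing lemma. Divide the range of values $[0,1]$ into intervals $V_1,\dots,V_N$ of length $1/N$, and let

$$\delta_i(x)\triangleq\inf_{u\in V_i}\Delta_u(x).$$

Call a gentle cell $I$ *$i$-marginal* if

$$\frac{s_I}{2P}\le\delta_i(r_I)\le3Ps_I.$$

Call it *marginal* if it is $i$-marginal for some $i$.

**Lemma C.4.** *The marginal cells have total size $O(mP^2)$.*

*Proof.* Let $\tau(x)=x+g(x)$, a strictly increasing map into $[0,2]$. By (P2),

$$|\delta_i(x)-\delta_i(y)|\le|\tau(x)-\tau(y)|.$$

Fix $i$. Give each $i$-marginal cell $I$ the open interval

$$U_I=\big(\tau(r_I)-s_I/(4P),\ \tau(r_I)\big)\subseteq\big(\tau(\ell_I),\tau(r_I)\big).$$

If $U_I$ and $U_J$ meet, the cells are nested, say $I\subseteq J$, and $|\tau(r_I)-\tau(r_J)|\le s_J/(4P)$. Hence

$$3Ps_I\ge\delta_i(r_I)\ge\delta_i(r_J)-\frac{s_J}{4P}\ge\frac{s_J}{4P}.$$

Since $I$ is gentle, this gives $w_I\ge w_J/(12P^2H)$. Widths halve along a chain of gentle cells, so each point lies in at most $1+\log(12P^2H)=O(m)$ of the intervals $U_I$.

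The lengths $s_I/(4P)$ therefore sum to $O(m)$. Summing over the $N=16P$ choices of $i$ proves the lemma. $\square$

**Theorem 5.4.** $\mathbb E\sum_t\gamma_t=O(D/m)$.

*Proof.* Condition on the history before round $t$ and on $v=v_t$. Let $I^*\in\mathcal P_t$ contain $x_v$, and write $W=W_0(t,v)$. By (P3), both $\gamma_t$ and $\Gamma_{t,v}(r_{I^*})$ are at most $w_{I^*}$.

Rounds with $w_{I^*}\le1/T$ contribute at most 1 in total. The other rounds fall into three cases.

**Case 1: $I^*$ is steep.** With probability $1/4$, the algorithm splits a steep cell of width at least $w_{I^*}\ge\gamma_t$. By Lemma C.3, these rounds contribute at most $8D/M$ in expectation.

**Case 2: $I^*$ is gentle and $\gamma_t\le W/P$.** By (3) and (2), these rounds contribute at most $2D/(\lambda_0P)\le8D/M$ in expectation.

**Case 3: $I^*$ is gentle and $\gamma_t>W/P$.** We claim that some nominee of the probe is marginal.

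By (P2), $I^*$ is 0-eligible. Thus $W/P<\gamma_t\le s_{I^*}\le W$, and $I^*\in\mathcal C$. Every $I\in\mathcal C$ satisfies

$$W/P<\gamma_t\le\Delta_v(r_I)\le\gamma_t+2G_{t,v}(I)\le3W.\tag{6}$$

Let $y_0=r_{I^*}$. Let $y_2$ be the right endpoint of a cell in $\mathcal C$ whose key is farthest from $\psi(y_0)$. That distance is at least half the span of the keys.

Take a bin containing $\psi(y_0)$. Let $I$ be its nominee of largest key if $\psi(y_2)\ge\psi(y_0)$, and its nominee of smallest key otherwise. Writing $y_1=r_I$, we have

$$\psi(y_1)=(1-\theta)\psi(y_0)+\theta\psi(y_2)\qquad\text{for some }\theta\in[0,2/N].$$

If all keys coincide, we take $\theta=0$.

For every value $u$,

$$\Delta_u(y_1)\ge F(u)\triangleq(1-\theta)f_u(x_v)+\theta f_u(y_2)-f_u(y_1).$$

By (P1), $F$ is affine in $u$. Its slope is $(1-\theta)(\psi(x_v)-\psi(y_0))$, which by (P2) has absolute value at most $2s_{I^*}\le2W$. By (6),

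$$F(v)=\Delta_v(y_1)-\theta\Delta_v(y_2)\ge\frac WP-\frac{6W}N.$$

Choose $i$ with $v\in V_i$. Then

$$\delta_i(y_1)\ge\frac WP-\frac{8W}N=\frac W{2P}\ge\frac{s_I}{2P}.$$

Also $\delta_i(y_1)\le3W\le3Ps_I$, by (6) and because $I\in\mathcal C$. So $I$ is marginal, as claimed.

There are at most $2N$ nominees. With probability at least $\lambda_0/(2N)$, the algorithm therefore splits a marginal cell of size at least $W/P\ge\gamma_t/P$. No cell is split twice. By Lemma C.4 and (2), the expected contribution of this case is at most

$$\frac{2NP}{\lambda_0}\cdot O(mP^2)=O(mM^{44}).$$

Altogether, $\mathbb E\sum_t\gamma_t=O(D/M+M^{45})=O(D/m)$. $\square$
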